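# Tight Bounds on the Randomness of Sampling Algorithms for Estimating the Average

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an additive constant, how many coin tosses are needed to estimate the average of a function $f:\{0,1\}^n\to[0,1]$ from $t$ samples, with precision $\epsilon$ and error probability $\delta$. For every $t$ between $\mathrm{poly}(1/\epsilon)\log\frac1\delta$ and $2^{n-1}$, the answer is
$$n-\log t+\log\tfrac1\delta+\log\log\tfrac1\epsilon .$$
In this range, this closes the gap of $2\log\frac1\epsilon$ between the lower bound of Canetti, Even and Goldreich and the upper bound given by optimal extractors.

For non-adaptive algorithms, whatever estimate they compute, we show that the last term becomes $2\log\frac1\epsilon$. Adaptivity therefore saves coins. Our upper bound is non-constructive and uses two rounds of queries.

**Key words:** Sampling, Randomness, Adaptivity, Lower bounds, Dispersers, High-dimensional expanders.

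## 1 Introduction

Suppose that we may query a function $f:\{0,1\}^n\to[0,1]$ at points of our choice, and wish to learn its average. An **$(\epsilon,\delta)$-sampler** is a randomized algorithm whose answer, for every $f$, misses the average by more than $\epsilon$ with probability less than $\delta$. It may choose each query in the light of earlier answers, and may combine the answers in any way. Its costs are the number $t$ of samples and the number $r$ of coin tosses.

Canetti, Even and Goldreich [CEG] bounded both costs from below. Their bound $t=\Omega(\epsilon^{-2}\log\frac1\delta)$ has the right order. Their bound on the coins is $r\ge r_*-O(1)$, where
$$r_*\;=\;n-\log t+\log\tfrac1\delta .$$

The best upper bound known to us comes from *averaging* samplers, which choose their points in advance and output the mean of the values. Zuckerman [Zu] related these samplers to extractors. The work of Radhakrishnan and Ta-Shma [RT] shows that their optimal number of coins is $r_*+2\log\frac1\epsilon\pm O(1)$. For general samplers, this leaves the number $2^r$ of coin sequences undetermined by a factor of $\epsilon^{-2}$. See [Go] for a survey and [XZ] for recent explicit constructions.

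**Lower bounds.** We strengthen the bound of [CEG] on the coins in two ways. Every sampler satisfies
$$r\;\ge\;r_*+\log\log\tfrac1\epsilon-O(1), \tag{1}$$
and every non-adaptive sampler satisfies
$$r\;\ge\;r_*+2\log\tfrac1\epsilon-O(1). \tag{2}$$

Bound (1) is obtained by carrying over the argument of [RT] for dispersers. Bound (2) extends their result from averaging samplers to arbitrary estimators, including the median of averages of [BGG]. It needs a different proof, since a biased sample need not mislead an arbitrary estimator. Both bounds hold for non-uniform samplers and for Boolean functions.

**Tightness of the bounds.** Averaging samplers attain (2). Our main result is that the smaller bound (1) is attained as well. For an absolute constant $C_1$ and every $t\ge C_1\epsilon^{-55}\log\frac1\delta$, there is a sampler with two rounds of queries and
$$r\;\le\;r_*+\log\log\tfrac1\epsilon+O(1). \tag{3}$$
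The threshold on $t$ does not depend on $n$. From this threshold up to $t=2^{n-1}$, the optimal trade-offs are thus
$$t\cdot2^r=\Theta\Big(\frac{2^n}{\delta}\log\frac1\epsilon\Big)\ \text{ with adaptivity},\qquad t\cdot2^r=\Theta\Big(\frac{2^n}{\delta}\cdot\frac1{\epsilon^2}\Big)\ \text{ without it}.$$

The saving begins well below the threshold. If $t=x\cdot\epsilon^{-2}\log\frac1\delta$, then two rounds save $\frac1{55}\log x-O(1)$ coins over every non-adaptive sampler, until the limit (1) is reached.

We have not optimized the exponent 55, and we do not determine the adaptive optimum below the threshold. Like the existence results of [CEG] and [RT], our upper bounds make no claim about running time.

## 2 The setting

We write $N=2^n$ and $[k]=\{1,\dots,k\}$, and $\log$ is to base 2. The average of a function $f$ on a finite set is denoted $\bar f$. Expectations, variances and norms on finite sets refer to the uniform distribution. Throughout,
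$$0<\epsilon\le\tfrac1{16},\qquad 0<\delta\le\tfrac16,$$
and all implied constants are absolute.

A **procedure** is a deterministic strategy that queries $f$ and outputs a real number. It **errs** on $f$ if its output differs from $\bar f$ by more than $\epsilon$. An **$(\epsilon,\delta)$-sampler with $t$ samples and $r$ coins** is a list of $2^r$ procedures, one for each coin sequence, such that:

- every procedure makes at most $t$ queries;
- on every $f:\{0,1\}^n\to[0,1]$, fewer than $\delta2^r$ of the procedures err.

A procedure is **non-adaptive** if its set of queries does not depend on $f$. It has **two rounds** if it queries a fixed set, and then a second set determined by the answers. A sampler has either property if all its procedures do. In no case is the output rule restricted.

For a regular bipartite multigraph $H$, let $\lambda(H)$ be the second singular value of its biadjacency matrix, divided by the degree. Given a function $\phi$ on one side, let $\tilde\phi$ be the function on the other side that averages $\phi$ over neighbors. Then
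$$\mathrm E\,\tilde\phi=\mathrm E\,\phi,\qquad \mathrm{Var}\,\tilde\phi\le\lambda(H)^2\,\mathrm{Var}\,\phi. \tag{4}$$

## 3 A lower bound for general samplers

We begin with the bound that applies to any number of rounds.

**Theorem 1.** *Every $(\epsilon,\delta)$-sampler with $t\le N/2$ samples and $r$ coins satisfies*
$$\frac{\delta2^rt}{N}\ \ge\ \frac1{42}\log\frac1\epsilon . \tag{5}$$
*In particular, $r\ge r_*+\log\log\frac1\epsilon-6$.*

**Remark:** The proof observes that the queries made on the zero function form a disperser, and then counts as in [RT].

**Proof.** Put $R=2^r$ and $\alpha=t/N$. Call a procedure *quiet* if it does not err on the zero function. There are $R'\ge\frac56R$ quiet procedures. Associate with each the set of points it queries on that function.

If this set is disjoint from a set $U$, then the procedure outputs at most $\epsilon$ on the indicator function of $U$. It therefore errs if $|U|>2\epsilon N$. A single quiet procedure misses at least $N/2$ points, so it errs on some Boolean function. Hence
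$$\delta R\ge1. \tag{6}$$

Let $k=\lfloor\delta R\rfloor+1$. Then $k\le2\delta R$ and $k-1\le R'/5$. By Markov's inequality, at least $N/4$ points lie in at most $\frac43\alpha R'$ of the associated sets. If we choose $k$ distinct quiet procedures at random, such a point is missed by all of them with probability at least
$$\Big(1-\frac{\frac43\alpha R'}{R'-k+1}\Big)^k\ \ge\ \big(1-\tfrac53\alpha\big)^k\ \ge\ 36^{-\alpha k}.$$
The last step uses the concavity of $\log(1-\frac53\alpha)$ on $[0,\frac12]$.

So some $k$ quiet procedures all miss a set $U$ of size at least $\frac14 36^{-\alpha k}N$. Since $k>\delta R$, they cannot all err on its indicator, and thus $\frac14 36^{-\alpha k}\le2\epsilon$. It follows that
$$2\alpha\delta R\ \ge\ \alpha k\ \ge\ \frac{\log(1/(8\epsilon))}{\log36}\ \ge\ \frac{\log(1/\epsilon)}{4\log36}.$$
This gives (5). $\square$

## 4 A lower bound for non-adaptive samplers

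Next we show that, without adaptivity, no estimator saves more than a constant number of coins over the sample mean.

**Theorem 2.** *Every non-adaptive $(\epsilon,\delta)$-sampler with $t\le N/2$ samples and $r$ coins satisfies*
$$r\ \ge\ r_*+2\log\tfrac1\epsilon-38 .$$

**Remark:** For $t=O(\epsilon^{-2}\log\frac1\delta)$, this reads $r\ge n+\log\frac1\delta-\log\log\frac1\delta-O(1)$. The corresponding bound of [CEG] is smaller by $2\log\frac1\epsilon-O(1)$.

**Proof.** We construct a random function that combines a global bias with a private bias for each of several procedures. A procedure cannot tell a rise in the global bias from a rise in its own. A two-point comparison, in the manner of Le Cam, then shows that it often errs.

First note that $\epsilon\ge1/(2N)$. Otherwise an output is within $\epsilon$ of at most one multiple of $1/N$. Each procedure leaves a point unread, so it would err with probability at least $\frac12$ on a uniformly random Boolean function.

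Put $R=2^r$ and $k=\lfloor3\delta R\rfloor+1$. By (6), $k\le4\delta R\le R$. Take any $k$ of the procedures, with query sets $S_1,\dots,S_k$, and set
$$\kappa=kt/N,\qquad \sigma=16\sqrt{1+\kappa}.$$
We claim that
$$\sigma\ge\frac1{6400\,\epsilon}. \tag{7}$$

Suppose not. Then also $\sigma<N/3200$. Let $g_0,\dots,g_k$ and $u_x$, for $x\in\{0,1\}^n$, be independent standard normal variables. Define
$$y(x)=g_0+\sum_{i:\,x\in S_i}g_i,\qquad f(x)=\begin{cases}1&\text{if }y(x)+\sigma u_x\ge0,\\0&\text{otherwise.}\end{cases}$$
Fix $j\in[k]$. Define $f_j$ in the same way, after replacing $g_0$ by $g_0+\frac14$ and $g_j$ by $g_j-\frac14$. Then $f_j=f$ on $S_j$, and $f_j\ge f$ everywhere.

The Gaussian vector has been shifted by a vector of length $\sqrt2/4$. Hence the statistical distance between the distributions of $f$ and $f_j$ is at most $(\sqrt2/4)/\sqrt{2\pi}<\frac16$.

We now show that $\bar f_j-\bar f$ is usually large. The average over $x$ of $\mathrm E\,y(x)^2$ is at most $1+\kappa$. So the expected fraction of points with $|y(x)|>\sigma/2$ is at most $\frac1{64}$, and with probability at least $\frac{15}{16}$ this fraction is at most $\frac14$.

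Condition on values of $g_0,\dots,g_k$ for which this happens. At least $N/4$ points $x\notin S_j$ have $|y(x)|\le\sigma/2$. At such a point, $f_j(x)>f(x)$ holds exactly when $u_x$ falls in a certain subinterval of $[-1,1]$ of length $1/(4\sigma)$. This has probability at least $1/(20\sigma)$.

Thus $N(\bar f_j-\bar f)$ is a sum of independent indicators, with mean $\nu\ge N/(80\sigma)\ge40$. By Chebyshev's inequality, it is below $\nu/2$ with probability at most $4/\nu\le\frac1{10}$. Removing the conditioning, we get that with probability at least $1-\frac1{16}-\frac1{10}>\frac56$,
$$\bar f_j-\bar f\ \ge\ \frac1{160\sigma}\ >\ 2\epsilon .$$

In this event procedure $j$ errs on $f$ or on $f_j$, because it gives the same output on both. The two error probabilities differ by less than $\frac16$, so procedure $j$ errs on $f$ with probability more than $\frac13$. This holds for every $j$. Some $f$ therefore makes more than $k/3>\delta R$ procedures err, a contradiction. This proves (7).

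By (5), $\kappa>3\delta Rt/N>\frac14$. Together with (7), this gives
$$\frac{20\,\delta Rt}{N}\ \ge\ 5\kappa\ \ge\ 1+\kappa\ \ge\ \frac1{(102400\,\epsilon)^2}.$$
Since $20\cdot102400^2<2^{38}$, the stated bound holds. $\square$

## 5 On the existence of optimal adaptive samplers

We now show that Theorem 1 is tight, and hence that Theorem 2 fails once a second round is allowed.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Whenever $C_1\epsilon^{-55}\log\frac1\delta\le t\le N$, there is a two-round $(\epsilon,\delta)$-sampler with $t$ samples and*
$$r\ \le\ r_*+\log\log\tfrac1\epsilon+O(1)$$
*coins.*

Here is the plan. We cut the domain into small *cells*, and fix a large stock of *patterns* for sampling inside a cell. Whatever the values in a cell, only a few patterns misjudge its average. In the first round, a procedure reads some cells completely and lists the patterns that fail on them. From this list it chooses one pattern, which it uses on many more cells in the second round.

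Draw an arc from procedure $v$ to procedure $v'$ if the pattern of $v$ fails on a cell that $v'$ has read. We choose patterns by a rule that makes directed triangles impossible. We arrange the cells so that, if many procedures err, there must be a directed triangle. For this, the first rounds need only *hit* the set of cells where a pattern fails. Hitting a set of density $\epsilon$ costs a factor $\log\frac1\epsilon$, in place of the factor $\epsilon^{-2}$ needed for estimation.

The plan was suggested by folklore hat and box puzzles, in which players inspect one another's data so that few of them guess wrongly (see [HT] for puzzles of this kind).

We need five lemmas. The first is the standard probabilistic construction of averaging samplers [Zu, RT]. The second is the median technique of [BGG].

**Lemma 1.** *Let $B,Q,m,L$ be positive integers and $\eta>0$, with $\eta^2mL\ge B$ and $\eta^2m\ge\ln(\mathrm eQ/L)$. There is a list of $Q$ sequences in $[B]^m$ such that, for every $g:[B]\to[0,1]$, the average of $g$ exceeds $\bar g+\eta$ on fewer than $L$ of them.*

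**Proof.** We may assume $Q\ge L$. Choose all entries independently and uniformly. Fix a Boolean $g$ and $L$ positions in the list. By Hoeffding's inequality [Ho], the average of $g$ over the corresponding $mL$ entries exceeds $\bar g+\eta$ with probability at most $\mathrm e^{-2\eta^2mL}$. Since
$$2^B(\mathrm eQ/L)^L\,\mathrm e^{-2\eta^2mL}\le(2/\mathrm e)^B<1,$$
some list avoids all these events. The resulting inequalities are linear in $g$, so they extend to every $g:[B]\to[0,1]$. $\square$

**Remark:** Take $B=N$, $m=t$, $\eta=\epsilon$ and $L=\lceil N/(\epsilon^2t)\rceil$, and let $Q$ be the least power of two with $Q\ge2L/\delta$. Applying the lemma to $f$ and $1-f$ recovers the known samplers that match Theorem 2 for all $t\ge\epsilon^{-2}\ln(4\mathrm e/\delta)$.

**Lemma 2.** *Suppose we have $R_0$ two-round procedures, each making at most $t_0$ queries, such that on every $f$ at most a quarter of them err. Suppose $R_0t_0\le\kappa N$, where $\kappa\ge1$. Then for $36\,t_0\log\frac1\delta\le t\le N$ there is a two-round $(\epsilon,\delta)$-sampler with $t$ samples and at most $r_*+\log\kappa+7$ coins.*

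**Proof.** Let $m=\lfloor t/t_0\rfloor$ and $L=\lceil25R_0/m\rceil\le51\kappa N/t$. Let $Q$ be the least power of two with $Q\ge L/\delta$. We have $m\ge25\ln(2\mathrm e/\delta)$, so Lemma 1 applies with $B=R_0$ and $\eta=\frac15$.

The sampler uses $\log Q$ coins to select a sequence. It runs the $m$ procedures of that sequence in parallel and outputs their median. Apply Lemma 1 to the indicator of the procedures that err on $f$. Except for fewer than $L\le\delta Q$ sequences, at most a $\frac14+\frac15<\frac12$ fraction of the runs err, and then the median is accurate. $\square$

The third lemma gives the rule for choosing a pattern. It amounts to a digraph without directed triangles in which every small set is dominated. Tournaments in which every small set is dominated go back to Erdős [Er], and such digraphs of arbitrary girth were constructed by Anbalagan et al. [AHL+]. We need a bound on the size, so we give a direct construction.

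**Lemma 3.** *For every integer $\ell\ge2$ there are a set $\Sigma$ with $\ln|\Sigma|=O(\ell^2\log\ell)$, and a map $\chi$ from the subsets of $\Sigma$ of size at most $\ell$ to $\Sigma$, with the following property. No three such subsets, distinct or not, satisfy*
$$\chi(\Lambda_1)\in\Lambda_2,\qquad\chi(\Lambda_2)\in\Lambda_3,\qquad\chi(\Lambda_3)\in\Lambda_1 .$$

**Proof.** Let $\Sigma$ consist of the triples $(i,I,I')$ with $i\in[\ell^3+1]$ and $I,I'\subseteq[\ell^3+1]$, where $|I|\le\ell$ and $|I'|\le\ell^2$.

Given $\Lambda$, let $I_1(\Lambda)$ be the set of first components of its members. Let $I_2(\Lambda)$ be the union of their second components, and $I_3(\Lambda)$ the union of their third components. Then $|I_j(\Lambda)|\le\ell^j$. Put
$$\chi(\Lambda)=(i,\,I_1(\Lambda),\,I_2(\Lambda)),$$
where $i$ is the least element of $[\ell^3+1]\setminus I_3(\Lambda)$.

If the three memberships held, the first component of $\chi(\Lambda_1)$ would lie in $I_1(\Lambda_2)$, hence in $I_2(\Lambda_3)$, hence in $I_3(\Lambda_1)$. This contradicts its choice. $\square$

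To arrange the cells, we need an expander that is rich in short cycles. For a prime $p$, let $\Gamma_p$ be the incidence graph between the $p^2$ points and the $p^2$ non-vertical lines of $\mathbf F_p^2$. It is $p$-regular and has no 4-cycle. Exchanging each point $(u,w)$ with the line $y=ux-w$ preserves incidence, so either side may be regarded as the points.

The Gram matrix of the points' incidence vectors is $pI+U-U'$. Here $U$ is the all-ones matrix, and $U'$ is the positive semidefinite matrix that indicates equal first coordinates. Hence $\lambda(\Gamma_p)\le p^{-1/2}$.

Given a set of triples $\mathcal T\subseteq\mathcal V\times\mathcal A\times\mathcal C$, call two vertices *adjacent* if they lie in a common triple. The *link* of a vertex is the bipartite graph formed by the pairs that complete it to a triple.

The next lemma is a version of the coset complexes of Kaufman and Oppenheim [KO], with expansion obtained by Oppenheim's trickling-down argument [Op]. We include a proof because we use the exact links and sizes.

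**Lemma 4.** *Let $p\ge5$ be prime, and let $M\ge p^3$ be a power of $p$. There is a set of triples with $|\mathcal V|=|\mathcal A|=|\mathcal C|=M$ in which every link is isomorphic to $\Gamma_p$, and the adjacency graph between $\mathcal V$ and $\mathcal A$ has $\lambda\le2/\sqrt p$.*

**Proof.** Read indices modulo 3, and let $E_{ij}$ denote the $3\times3$ matrix units. For $s\ge3$, let $G_s$ be the group of matrices over $\mathbf F_p[z]/(z^s)$ generated by the three groups $X_i=\{I+\alpha zE_{i,i+1}:\alpha\in\mathbf F_p\}$. The subgroup $H_i=\langle X_i,X_{i+1}\rangle$ consists of the $p^3$ matrices
$$(\alpha,\beta,\zeta)\ :=\ I+\alpha zE_{i,i+1}+\beta zE_{i+1,i+2}+\zeta z^2E_{i,i+2}.$$
They multiply by the rule
$$(\alpha,\beta,\zeta)(\alpha',\beta',\zeta')=(\alpha+\alpha',\,\beta+\beta',\,\zeta+\zeta'+\alpha\beta').$$
Comparing entries gives $H_{i-1}\cap H_i=X_i$.

We first adjust the order of the group. Each $G_s$ is a $p$-group, since its elements are congruent to $I$ modulo $z$. Also $|G_3|\le p^6$, since the coefficient of $z^j$, for $j=1,2$, always lies in the span of the three matrices $E_{i,i+j}$. The orders $|G_s|$ are unbounded. Indeed, taking the commutator of $I+z^jE_{12}$ with $I+zE_{23}$, and then with $I+z^2E_{32}$, gives $I+z^{j+3}E_{12}$.

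Choose $s$ with $|G_s|\ge p^3M$. A normal subgroup of a finite $p$-group contains normal subgroups of the whole group of every order dividing its own. Applying this to the kernel of $G_s\to G_3$ gives a quotient $G$ of $G_s$, of order $p^3M$, through which that map factors. In $G$, the subgroups $H_i$ therefore keep their structure and their intersections.

Let $\mathcal V,\mathcal A,\mathcal C$ be the sets of left cosets of $H_1,H_2,H_3$ in $G$, and put
$$\mathcal T=\{(gH_1,gH_2,gH_3):g\in G\}.$$
Since $G$ acts transitively on each part, it suffices to find the link of the vertex $H_i$. Its edges correspond to the elements $h=(\alpha,\beta,\zeta)$ of $H_i$, and their endpoints correspond to $hX_i$ and $hX_{i+1}$. By the multiplication rule, $hX_i$ is specified by the point $(\beta,\zeta)$, and $hX_{i+1}$ by the line of slope $\alpha$ through this point. So the link is $\Gamma_p$.

It follows that each of the three adjacency graphs is $p^2$-regular, and each edge lies in $p$ triples. The graphs are connected, because any two of the $H_i$ generate $G$. So the largest of their three values of $\lambda$ is some $\mu<1$.

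Take functions $\phi,\psi$ of mean 0 and norm 1, on two of the parts, with $\mathrm E\,\phi\psi=\mu$ over a random triple. Condition on the vertex in the third part. Let $x,y\le\mu$ be the norms of the two conditional expectations. The bound on $\lambda(\Gamma_p)$ and the Cauchy–Schwarz inequality give
$$\mu\ \le\ xy+\frac{\sqrt{(1-x^2)(1-y^2)}}{\sqrt p}\ \le\ xy+\frac{1-xy}{\sqrt p}\ \le\ \mu^2+\frac{1-\mu^2}{\sqrt p}.$$
Subtracting $\mu^2$ and dividing by $1-\mu$ yields $\mu\le(1+\mu)/\sqrt p\le2/\sqrt p$. $\square$

The last lemma is the one that finds a directed triangle. Fix $\gamma=2^{-15}$. Given a relation $\to$ on $\mathcal V$, call an adjacent pair $(v,a)\in\mathcal V\times\mathcal A$ **exposed** if $v\to v'$ holds for all but at most $\gamma p^2$ of the $p^2$ neighbors $v'\in\mathcal V$ of $a$.

**Lemma 5.** *Let $0<\eta\le1$ and $p\ge2^{30}\eta^{-3}$, and take a set of triples from Lemma 4. Suppose that no $v_1,v_2,v_3\in\mathcal V$ satisfy $v_1\to v_2\to v_3\to v_1$. Then fewer than $M/8$ vertices $v\in\mathcal V$ belong to $\eta p^2$ or more exposed pairs.*

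**Proof.** Suppose the set $S$ of these vertices has size at least $M/8$. For $v\in S$, fix a set $W_v$ of exactly $\lceil\eta p^2\rceil\le2\eta p^2$ vertices $a$ for which $(v,a)$ is exposed. We count weighted triangles inside the links of the vertices of $\mathcal C$.

For $v\in S$ and an adjacent $c\in\mathcal C$, put
$$\theta(v,c)=\tfrac1p\,\big|\{a\in W_v:(v,a,c)\in\mathcal T\}\big|.$$
By (4), applied in the link of $v$, the function $\theta(v,\cdot)$ has mean $\omega=|W_v|/p^2\ge\eta$ and variance at most $\omega/p$. So it is below $\eta/2$ on at most a $4/(\eta p)\le\frac15$ fraction of the $c$ adjacent to $v$.

Let $S_c$ be the set of $v\in S$ adjacent to $c$ with $\theta(v,c)\ge\eta/2$, and let $\sigma_c=|S_c|/p^2$. Then
$$\mathrm E_c\,\sigma_c\ \ge\ \tfrac18\cdot\tfrac45=\tfrac1{10}. \tag{8}$$

Fix $c$. In its link, regard the vertices from $\mathcal V$ as points and those from $\mathcal A$ as lines. For a point $v$ on a line $a$, let $w(v,a)=1/\theta(v,c)$ if $v\in S_c$ and $a\in W_v$, and let $w(v,a)=0$ otherwise. Then
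$$0\le w\le2/\eta,\qquad \mathrm E_{a\ni v}\,w(v,a)=\mathbf 1_{S_c}(v),\qquad \mathrm E_{a\ni v}\,w(v,a)^2\le2/\eta. \tag{9}$$

Define three kernels on pairs of points:

- $K(v,v')=w(v,a)$ if $v\ne v'$ lie on a common line $a$ of the link, and $K(v,v')=0$ otherwise;
- $F_c(v,v')=K(v,v')$ if $v\not\to v'$, and $F_c(v,v')=0$ otherwise;
- $J(v,v')=\mathbf 1_{S_c}(v)$.

A kernel acts on functions by $(K\phi)(v)=\mathrm E_{v'}K(v,v')\phi(v')$. Products and traces refer to these operators, and the Hilbert–Schmidt norm is $\|K\|_2=(\mathrm E_{v,v'}K(v,v')^2)^{1/2}$. By (9), both $\|K\|_2$ and $\|J\|_2$ are at most $\sqrt{2/\eta}$.

We claim that $K$ is close to $J$ in operator norm. Writing $\tilde\phi(a)$ for the average of $\phi$ on the line $a$, we have
$$((K-J)\phi)(v)=\mathrm E_{a\ni v}\big[w(v,a)\,(\tilde\phi(a)-\mathrm E\phi)\big]-\frac{\mathbf 1_{S_c}(v)\,\phi(v)}p .$$
By Cauchy–Schwarz, (9) and (4),
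$$\|K-J\|_{\rm op}\ \le\ \sqrt{\frac2{\eta p}}+\frac1p\ \le\ \tau,\qquad\text{where }\tau=\frac2{\sqrt{\eta p}}.$$
Since $K^2-J^2=(K-J)K+J(K-J)$, it follows that $\|K^2-J^2\|_2\le2\tau\sqrt{2/\eta}$.

For any $v_1,v_2,v_3$, at least one of the arcs $v_1\to v_2$, $v_2\to v_3$, $v_3\to v_1$ is absent. Hence $\mathrm{tr}(K^3)\le3\,\mathrm{tr}(F_cK^2)$. Also $|K-3F_c|\le2K$ pointwise. Therefore
$$\mathrm{tr}\big((K-3F_c)J^2\big)\ \le\ \mathrm{tr}\big((K-3F_c)K^2\big)+\|K-3F_c\|_2\,\|K^2-J^2\|_2\ \le\ \frac{8\tau}\eta .$$

On the other hand, $J^2=\sigma_cJ$. Writing $\bar F_c$ for the average of $F_c$ over pairs of points, we get
$$\mathrm{tr}(KJ^2)=\sigma_c\,\mathrm E[K\mathbf 1_{S_c}]\ge\sigma_c^3-\tau,\qquad \mathrm{tr}(F_cJ^2)\le\bar F_c.$$
Combining the last two displays, and using $p\ge2^{30}\eta^{-3}$,
$$\sigma_c^3\ \le\ 3\bar F_c+\frac{9\tau}\eta\ \le\ 3\bar F_c+18\gamma. \tag{10}$$

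It remains to average over $c$. Each nonzero value $F_c(v,v')$ gives a path $(v,a,v')$ with $a\in W_v$, $v'\ne v$ and $v\not\to v'$. Since the pairs $(v,a)$ are exposed, there are at most $M\cdot2\eta p^2\cdot\gamma p^2$ such paths. Each arises from at most one $c$, because $c$ is a common neighbor of $v$ and $v'$ in the link of $a$, and this link has no 4-cycle. Thus
$$\mathrm E_c\,\bar F_c\ \le\ \frac1{Mp^4}\cdot\frac2\eta\cdot2\eta\gamma Mp^4=4\gamma .$$
By (8), (10) and convexity, $10^{-3}\le\mathrm E_c\,\sigma_c^3\le30\gamma<10^{-3}$, a contradiction. $\square$

**Proof of Theorem 3.** By Lemma 2, it suffices to construct $R_0$ two-round procedures with at most $t_0$ queries each, such that at most a quarter of them err on any $f$, and
$$t_0=O(\epsilon^{-55}),\qquad R_0t_0=O\big(N\log\tfrac1\epsilon\big). \tag{11}$$

*Parameters.* Let $\eta=1/\lceil8/\epsilon\rceil$, and let $p$ be a prime between $2^{30}\eta^{-3}$ and $2^{31}\eta^{-3}$. Define the integers
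$$b=\frac{p^2}\eta,\qquad D=\Big\lceil\frac{\ln(6/\eta)}{\gamma\eta}\Big\rceil,\qquad L=\frac{p^2}{\eta^2},\qquad \ell=2LDp^2 .$$
Take $\Sigma$ and $\chi$ from Lemma 3, and put $m_0=\lceil\eta^{-2}\ln|\Sigma|\rceil$. Then
$$b=O(\eta^{-7}),\qquad \ell=O\big(\eta^{-15}\log\tfrac1\eta\big),\qquad m_0=O\big(\eta^{-32}\log^3\tfrac1\eta\big).$$

If $N<p^5bm_0$, then $N=O(\epsilon^{-55})$, and the single procedure that reads all of $f$ satisfies (11). Otherwise, let $M$ be the largest power of $p$ with $Mbp^2m_0\le N$. Thus $M\ge p^3$. Put
$$m=\Big\lceil\frac N{Mbp^2}\Big\rceil,\qquad B=p^2m,\qquad N'=MbB .$$
Then $m_0\le m\le pm_0$ and $N\le N'\le2N$.

*Cells and patterns.* Take the triples of Lemma 4. Extend $f$ by zeros to a function $f'$ on $N'$ points. Divide these points into $M$ *regions*, indexed by $\mathcal A$. Divide each region into $b$ cells, and identify each cell with $[B]$.

Since $\eta^2mL=B$ and $\eta^2m\ge\ln|\Sigma|\ge\ln(\mathrm e|\Sigma|/L)$, Lemma 1 gives a pattern in $[B]^m$ for each $s\in\Sigma$. Call $s$ **bad** for a cell if the average of $f'$ along its pattern differs from the average over the cell by more than $\eta$. Applying the lemma to $f'$ and $1-f'$ on the cell shows that fewer than $2L$ elements of $\Sigma$ are bad for it.

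*The cells to be read.* We need a small disperser: sets $Y_1,\dots,Y_{p^2}\subseteq[b]$, each of size at most $D$, such that
$$\text{every }U\subseteq[b]\text{ with }|U|\ge\eta b\text{ meets all but at most }\gamma p^2\text{ of the }Y_j. \tag{12}$$
Form each $Y_j$ by $D$ independent uniform draws. It suffices to consider sets $U$ of size $\eta b=p^2$. By a union bound over $U$ and over the indices of the sets that miss it, the probability of failure is at most
$$(\mathrm e/\eta)^{p^2}\,2^{p^2}\,\mathrm e^{-\eta D\gamma p^2}\le(2\mathrm e/6)^{p^2}<1 .$$
So such sets exist. For each region $a$, assign them bijectively to the $p^2$ neighbors of $a$ in $\mathcal V$. Let $Y(v,a)$ be the set assigned to $v$.

*The procedures.* There is one procedure for each $v\in\mathcal V$. It acts as follows.

1. In each region $a$ adjacent to $v$, read the cells in $Y(v,a)$ completely. Let $\Lambda_v$ be the set of elements of $\Sigma$ that are bad for at least one of these cells. Note that $|\Lambda_v|\le\ell$.
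2. Put $s_v=\chi(\Lambda_v)$. In every cell of every region adjacent to $v$, query the pattern of $s_v$.
3. Let $Z_v$ be the average of the $p^2bm$ values obtained in step 2. Output $(N'/N)Z_v$.

Each procedure makes at most $t_0=Dp^2B+p^2bm=(D\eta+1)bB$ queries, and $R_0=M$. Hence
$$t_0=O\big(\eta^{-48}\log^4\tfrac1\eta\big),\qquad R_0t_0=(D\eta+1)N'=O\big(N\log\tfrac1\epsilon\big),$$
as (11) requires.

*Accuracy.* Fix $f$, and write $v\to v'$ if $s_v\in\Lambda_{v'}$. By Lemma 3, this relation satisfies the hypothesis of Lemma 5.

Suppose that $s_v$ is bad for at least $\eta b$ cells of an adjacent region $a$. By (12), all but at most $\gamma p^2$ of the neighbors $v'$ of $a$ read one of these cells, and then $v\to v'$. So the pair $(v,a)$ is exposed.

By Lemma 5, all but at most $M/8$ vertices $v$ belong to fewer than $\eta p^2$ exposed pairs. For such a $v$, the element $s_v$ is bad for at most a $2\eta$ fraction of the cells sampled in step 2. Let $\mu_v$ be the true average of $f'$ over the regions adjacent to $v$. The error on a cell is at most 1 if $s_v$ is bad for it, and at most $\eta$ otherwise. Hence $|Z_v-\mu_v|\le3\eta$.

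The averages of the regions have mean $\overline{f'}$ and variance at most $\frac14$. By Lemma 4 and (4), the numbers $\mu_v$ have the same mean and variance at most $1/p$. So $|\mu_v-\overline{f'}|>\eta$ for at most a $1/(p\eta^2)\le\frac18$ fraction of the $v$.

Altogether, $|Z_v-\overline{f'}|\le4\eta$ for at least three quarters of the procedures. Since $\bar f=(N'/N)\overline{f'}$, their outputs are within $8\eta\le\epsilon$ of $\bar f$. $\square$

Finally, part of the saving remains available at smaller sample sizes.

**Corollary 1.** *There is an absolute constant $C_0$ with the following property. Let $t=x\cdot\epsilon^{-2}\log\frac1\delta\le N$, where $x\ge C_0$. Then there is a two-round $(\epsilon,\delta)$-sampler with $t$ samples and*
$$r\ \le\ r_*+\max\Big\{2\log\tfrac1\epsilon-\tfrac1{55}\log x,\ \log\log\tfrac1\epsilon\Big\}+O(1)$$
*coins.*

**Proof.** If $x\ge C_1\epsilon^{-53}$, apply Theorem 3. Otherwise put $\xi=(C_2/x)^{1/108}$, where $C_2\ge C_1$ is a large constant fixed below. With $C_0=4^{108}C_2$, we have $\epsilon\le\xi\le\frac14$. We reduce the variance of $f$ with an expander, as in [GW], and then use Theorem 3 at a precision that depends only on $\xi$.

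Let $d=\lceil4\xi^2/\epsilon^2\rceil\ge4$. Marcus, Spielman and Srivastava [MSS] proved that, for every $d\ge3$ and every $N$, there is a $d$-regular bipartite multigraph with $N$ vertices on each side and $\lambda\le2\sqrt{d-1}/d$. Let $g=\tilde f$ be the function of neighborhood averages in this graph. Then $\bar g=\bar f$ and $\mathrm{Var}\,g\le1/d$, and a query to $g$ costs $d$ queries to $f$.

Put $\omega=\xi\sqrt d$. The inequality $|\mathrm e^{iy}-1-iy|\le y^2/2$ gives
$$\big|\mathrm E\,\mathrm e^{i\omega g}-\mathrm e^{i\omega\bar f}\big|\le\xi^2/2. \tag{13}$$

Theorem 3 gives a two-round $(\xi^2/6,\frac1{12})$-sampler with $R_1$ coin sequences and $t_1=O(\xi^{-110})$ samples, where $t_1$ is a power of two and $R_1t_1=O(N\log\frac1\xi)$. If this $t_1$ would exceed $N$, use the exhaustive procedure and $t_1=N$ instead. By adding unused coins, we may assume $R_1\ge N/t_1$.

Split the domain of $g$ into $N/t_1$ equal blocks. For each of the $R_1$ coin sequences, run the following in parallel.

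- Run the sampler, with this coin sequence, on $(1+\cos\omega g)/2$ and on $(1+\sin\omega g)/2$. Convert the two outputs into an estimate $Z$ of $\mathrm E\,\mathrm e^{i\omega g}$.
- Compute the average $u$ of $g$ on the block named by the first $\log(N/t_1)$ coins.

Output $u+\omega^{-1}\mathrm{Arg}(Z\mathrm e^{-i\omega u})$, where $\mathrm{Arg}$ is the principal argument and $\mathrm{Arg}\,0=0$.

The variable $u$ has mean $\bar f$ and variance at most $1/d$. So $\omega|u-\bar f|>1$ for at most a $\xi^2\le\frac1{12}$ fraction of the sequences. Thus, for at least three quarters of them, both runs of the sampler are accurate and $\omega|u-\bar f|\le1$.

For such a sequence, $|Z-\mathrm E\,\mathrm e^{i\omega g}|\le\sqrt2\,\xi^2/3$. By (13),
$$Z\mathrm e^{-i\omega u}=\mathrm e^{i\omega(\bar f-u)}(1+\zeta),\qquad|\zeta|\le\xi^2 .$$
The principal argument is therefore within $2\xi^2$ of $\omega(\bar f-u)$, and the output is within $2\xi^2/\omega\le\epsilon$ of $\bar f$.

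We now have $R_1$ two-round procedures, at most a quarter of which err. Each makes at most
$$t_0=3t_1d=O(\xi^{-108}\epsilon^{-2})=O\Big(\frac t{C_2\log(1/\delta)}\Big)$$
queries, where the implied constant does not depend on $C_2$. For large enough $C_2$, Lemma 2 applies with $\kappa=O(d\log\frac1\xi)$. The bound on $r$ then follows from
$$\log\kappa\ \le\ 2\log\tfrac1\epsilon-\tfrac1{54}\log x+\log\log x+O(1)\ \le\ 2\log\tfrac1\epsilon-\tfrac1{55}\log x+O(1).\qquad\square$$
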